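# Limits of Scenario Grouping for Mixed-Integer Wasserstein Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Scenario grouping bounds a distributionally robust optimization (DRO) problem from below by combining the optimal values of smaller subproblems. In this paper we ask how good such a bound can be under the Wasserstein distance when the groups, the subproblems and the combination rule are all chosen optimally. We treat two-stage problems with $N$ scenarios and nonnegative costs, and groups that are disjoint apart from a common set of fixed scenarios. The rule sees only subproblem optimal values and must be valid without structural assumptions. For one binary first-stage variable and groups of size $l$, with $\sqrt N\ll l\ll N$, the worst-case ratio of the best bound to the optimal value tends to exactly $5/6$. Convolution bounds, such as that of Bayraksan, Maggioni, Faccini and Yang, cannot guarantee more than $3/4$. For a fixed number $K$ of first-stage decisions and the Wasserstein distance of order $p$, the ratio is asymptotically at least $1-(1-1/K)^K$, and this is tight as $p\to\infty$. The hard instances have scenario vectors of growing dimension. This is necessary, since in fixed dimension the ratio tends to one. The attainability results describe what subproblem values can certify and are not efficient algorithms.

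**Keywords:** Distributionally Robust Optimization, Bounding, Scenario Grouping, Wasserstein Distance, Correlation Gap.

## 1 Introduction

Mixed-integer problems with many scenarios are often too large to solve, and a lower bound (LB) is then needed to assess a feasible solution. Scenario grouping supplies one by solving the problem on subgroups of scenarios and combining the optimal values. The subproblems are independent, and no convexity is required.

The method goes back to the pairs subproblems of [6] and was developed for mixed-integer and multistage programs in [12, 19]. Dissections into disjoint subgroups, and into subgroups that share fixed scenarios, are studied in [13]. Convolution of risk measures was used for mean-CVaR objectives in [15], and the choice of groups is optimized in [18]. A recent survey is [14].

Bayraksan, Maggioni, Faccini and Yang [5] extended the method to DRO. Their Wasserstein bound uses one ball inside each subgroup and another on the collection of subgroups. Two subgroups are placed at the largest distance between their scenarios, and the inner and outer radii may sum to at most the original radius. The reported gaps generally shrink as the subgroups grow, and optimal partitioning is left for future work. One may therefore hope that a better partition, a better distance between subgroups or a weaker condition on the radii would always close the gap. Worst-case analyses exist for scenario reduction [2, 17], which solves a single smaller problem. We know of none for Wasserstein grouping bounds.

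This paper determines how much such improvements can achieve. Consider two-stage problems with $N$ scenarios, nonnegative costs and $K$ first-stage decisions, dissected in either of the two ways used in [5]. Put
$$\alpha_K:=1-(1-1/K)^K,$$
which decreases from $3/4$ to $1-1/e$. We construct a production problem on which, for every dissection into subgroups of size $o(N)$, every convolution bound is asymptotically at most $\alpha_K$ times the optimal value. No other rule that uses only subproblem optimal values, and is valid for all cost functions, exceeds the ratio $\alpha_K+3^{-p}(1-\alpha_K)$. Here $p$ is the order of the Wasserstein distance; [5] takes $p=1$. These limits hold even when the dissection and the rule are tailored to the instance.

We then prove converse results for fixed $K$ and subgroup size $l\gg\sqrt N$. The ratio $\alpha_K$ is asymptotically attainable on every instance. For $K=2$ the upper limit itself is attainable, for every $p$, which gives the exact constant $5/6$ when $p=1$. Finally, the ratio tends to one when the scenarios lie in a space of fixed dimension.

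Several ideas come from approximation algorithms. The constant $\alpha_K$ is the correlation gap of [1], and our selection rules are fair contention resolution schemes in the sense of [8]. Instances with distances 1 and 3 are classical in facility location [10], as is a three-step detour when no nearby facility is open [7]. The fixed-dimension result uses shifted grids [4] and the passage from low dimension to small treewidth [20]. The additional difficulty here is that one dissection must work against every assignment of decisions to its subgroups.

Section 2 defines grouping bounds and identifies the best one. Section 3 proves the limits, and Section 4 proves the converse results. Section 5 concludes the paper. One technical proof is deferred to Appendix A.

## 2 Basic facts and notation

### 2.1 Two-stage Wasserstein DRO

We write $[m]=\{1,\dots,m\}$. Let $\Omega$ be a set of $N$ scenarios with nominal distribution $Q$ and metric $d$, and fix $p\in[1,\infty)$. For $\rho>0$, the ambiguity set $\mathcal P_\rho$ consists of the laws of random scenarios $V\in\Omega$ that can be coupled with $O\sim Q$ so that $\mathbb E\,d(O,V)^p\le\rho^p$. The associated risk measure is $\mathcal R_\rho(\eta):=\max_{P\in\mathcal P_\rho}\mathbb E_P[\eta]$.

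The first stage has $K\ge2$ feasible decisions. Let $c_k(\omega)\ge0$ be the total cost of decision $k$ in scenario $\omega$ after optimal recourse. The problem is
$$z^*=z^*(\rho):=\min_{k\in[K]}\mathcal R_\rho(c_k).\tag{1}$$

### 2.2 Dissections and grouping bounds

A *dissection* $\mathcal D$ consists of a possibly empty set $F\subsetneq\Omega$ of *fixed scenarios* and a partition of $\Omega\setminus F$ into nonempty *cells* $G_g$. Its subgroups are $\Omega_g:=F\cup G_g$, and its *size* is $\max_g|\Omega_g|$. This covers both constructions of [5, Section 3.1].

**Definition 1. (Grouping bound).** A *subgroup problem* has the form $\min_k\Psi(c_k|_{\Omega_g})$, where $\Psi:\mathbb R^{\Omega_g}\to\mathbb R$ is nondecreasing. For given $(\Omega,d,Q,\rho,\mathcal D)$, a *grouping bound* is a function of the optimal values of some family of subgroup problems. It is required to be at most $z^*$ for every finite collection of nonnegative cost vectors.

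Any number of problems may be solved on each subgroup, and their values may be combined in any way. The validity requirement expresses that the method assumes nothing about the structure of the problem.

**Definition 2. (Convolution bound).** Let $\mathcal P_g$ be a nonempty compact set of distributions on $\Omega_g$, and let $\mathcal A$ be a nonempty compact set of probability vectors on the subgroups. Suppose that
$$\textstyle\sum_g\pi_gP_g\in\mathcal P_\rho\quad\text{for all }\pi\in\mathcal A\text{ and all }P_g\in\mathcal P_g.\tag{2}$$
With $z_g:=\min_k\max_{P\in\mathcal P_g}\mathbb E_P[c_k]$, the *convolution bound* is $\max_{\pi\in\mathcal A}\sum_g\pi_gz_g$.

By (2), a convolution bound is a grouping bound. Proposition 5 of [5] verifies (2) for particular Wasserstein balls. Definition 2 includes every other choice of radii, centers and distances between subgroups for which (2) holds.

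### 2.3 The best grouping bound

Define
$$\mathcal H:=\{\eta\in\mathbb R^\Omega:\text{ for every }g\text{ there is }k\text{ with }\eta\ge c_k\text{ on }\Omega_g\},\qquad z^{\mathcal D}:=\min_{\eta\in\mathcal H}\mathcal R_\rho(\eta).$$
In this relaxation each subgroup takes its own decision, while the ambiguity set is left intact. For a disjoint partition and an expected-value objective it is the classical group bound.

**Proposition 1. (Best grouping bound).** The value $z^{\mathcal D}$ is a grouping bound, and no grouping bound on $\mathcal D$ exceeds it.

*Proof.* Every $c_k$ belongs to $\mathcal H$, so $z^{\mathcal D}\le z^*$. Moreover, $\eta\in\mathcal H$ exactly when $\min_k\max_{\omega\in\Omega_g}(c_k(\omega)-\eta(\omega))\le0$ for all $g$. Subgroup optimal values therefore determine $z^{\mathcal D}$.

Conversely, take $\eta\in\mathcal H$, which is nonnegative, and add a decision with cost vector $\eta$. On each subgroup some original decision is at least as good, so no subgroup optimal value changes. The grouping bound is thus unchanged. Its validity for the enlarged problem shows that it is at most $\mathcal R_\rho(\eta)$. □

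The worst-case quality of scenario grouping is consequently
$$\gamma_{K,p}(N,l):=\inf\ \max_{\mathcal D\text{ of size at most }l}\ \frac{z^{\mathcal D}}{z^*},$$
where the infimum is over all instances of (1) with at most $N$ scenarios and $z^*>0$.

## 3 Limits on lower bounds

### 3.1 A mixed-integer production problem

Fix an even integer $\Delta\ge4$. By Friedman's theorem [9], for all large $n$ there is a simple $\Delta$-regular graph on $[n]$ whose adjacency eigenvalues, apart from one eigenvalue $\Delta$, have absolute value at most $2\sqrt\Delta$. We use two kinds of scenarios.

- The *targets* are the pairs $(k,v)\in[K]\times[n]$. We call $k$ the type of the target.
- The *sources* are the $n\Delta^{K-1}$ walks $(v_1,\dots,v_K)$ in the graph. The *own targets* of this source are $(1,v_1),\dots,(K,v_K)$.

Let $Q$ be uniform, so that the targets have total probability $\nu:=K/(\Delta^{K-1}+K)$. A source is at distance 1 from its own targets and at distance 3 from all other targets. Distinct scenarios of the same kind are at distance 2. This is a metric, because two steps of length 1 always join scenarios of the same kind.

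Let $c_k$ be the indicator of the targets of type $k$. Moving every source to its own target of type $k$ gives
$$z^*(1)\ge1-\nu.\tag{3}$$

The instance is a mixed-integer linear program with right-hand-side uncertainty. A factory starts all but one of $K$ machines, so $x\in\{0,1\}^K$ and $\sum_kx_k=K-1$. A running machine makes one unit of its product. The demand for product $k$ is $c_k(\omega)$, and shortages are bought at unit price. Append the coordinates $(d(\omega,\omega'))_{\omega'\in\Omega}$ to the demand vector of $\omega$. The $\infty$-norm distance between the resulting scenario vectors equals $d$.

### 3.2 The gap for every dissection

**Proposition 2. (Limits for Wasserstein distance).** For every $K\ge2$ and $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. For all large $N$ there is an instance as above, with at most $N$ scenarios, $\rho=1$ and $z^*\ge1-\varepsilon$, such that on every dissection of size at most $\delta N$:

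(a) $z^{\mathcal D}\le\alpha_K+3^{-p}(1-\alpha_K)+\varepsilon$;

(b) every convolution bound is at most $\alpha_K+\varepsilon$.

*Proof.* Choose $\Delta$ so that $\nu\le\varepsilon/4$ and $\mu:=2/\sqrt\Delta\le\varepsilon/(4K^2)$. Put
$$n:=\Big\lfloor\frac N{\Delta^{K-1}+K}\Big\rfloor,\qquad\delta:=\frac{\varepsilon}{8K^2(\Delta^{K-1}+K)}.$$
Fix a dissection of size $l\le\delta N$. Then $l/n\le\varepsilon/(4K^2)$.

Call a source *split* if its own targets lie in $K$ different cells. We first show that almost all sources are split. For a uniformly random source, indices $i<j$ and sets $A,B\subseteq[n]$, we have the mixing inequality [3]
$$\Pr(v_i\in A,\ v_j\in B)\le\frac{|A||B|}{n^2}+\mu\frac{\sqrt{|A||B|}}n.$$
It holds because the $(j-i)$-step transition matrix has norm at most $\mu$ on the vectors orthogonal to the constants.

Apply it to the sets $A_{g,i}$ and $A_{g,j}$, where $A_{g,i}:=\{v:(i,v)\in G_g\}$, and sum over $g$. We have $|A_{g,i}|\le l$ and $\sum_g|A_{g,i}|\le n$. By the Cauchy–Schwarz inequality, the own targets of types $i$ and $j$ share a cell with probability at most $l/n+\mu$. In addition, each fixed target is an own target of a fraction $1/n$ of the sources. The fraction $\zeta$ of sources that are not split therefore satisfies
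$$\zeta\le\frac ln+\binom K2\Big(\frac ln+\mu\Big)\le\frac\varepsilon2.$$

Now give the cells independent uniform labels $X_g\in[K]$. Call a target *active* if it is fixed or its type equals the label of its cell. Call a source *covered* if one of its own targets is active. A split source is covered with probability exactly $\alpha_K$.

(a) Let $\eta$ be the indicator of the active targets. Then $\eta\ge c_{X_g}$ on $\Omega_g$, so $\eta\in\mathcal H$. For later use we allow any radius $\rho$. With $\lambda:=3^{-p}$, every feasible coupling satisfies
$$\mathbb E\,\eta(V)\le\lambda\rho^p+\mathbb E\big[\eta(V)-\lambda d(O,V)^p\big].$$
The term in brackets is at most $1$ if $O$ is a target, at most $1-\lambda$ if $O$ is a covered source, and at most $0$ otherwise. Averaging over the labels and using $\zeta+\nu\le\varepsilon$, we obtain
$$z^{\mathcal D}\le3^{-p}\rho^p+(1-3^{-p})\alpha_K+\varepsilon.\tag{4}$$
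For $\rho=1$ this is (a).

(b) Define a function $\psi$, depending on the labels, by
$$\psi(\omega):=\begin{cases}1&\text{if }\omega\text{ is an active target},\\0&\text{if }\omega\text{ is an inactive target},\\-1/2&\text{if }\omega\text{ is a split source that is not covered},\\1/2&\text{if }\omega\text{ is any other source}.\end{cases}$$
Its values differ by at most $1/2$ at distance 1, by at most $1$ at distance 2, and by at most $3/2$ at distance 3. Thus $\psi$ is $\frac12$-Lipschitz. Feasible couplings satisfy $\mathbb E\,d(O,V)\le1$, and hence
$$\mathbb E_P[\psi]\le\mathbb E_Q[\psi]+\tfrac12\quad\text{for all }P\in\mathcal P_\rho.\tag{5}$$

We claim that
$$\mathbb E_X[\psi(\omega)\mid X_g=k]\ge c_k(\omega)\quad\text{for all }g,\ k\text{ and }\omega\in\Omega_g.\tag{6}$$
If $c_k(\omega)=1$ and $X_g=k$, then $\omega$ is active and $\psi(\omega)=1$. If $c_k(\omega)=0$, only split sources need attention. At least $K-1$ own targets of such a source lie in distinct cells other than $G_g$. Its conditional probability of not being covered is thus at most $(1-1/K)^{K-1}\le1/2$. This proves (6).

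Fix $\pi\in\mathcal A$. For each $g$ and $k$, choose $P_{g,k}\in\mathcal P_g$ with $\mathbb E_{P_{g,k}}[c_k]\ge z_g$. By (2), the mixture $P^X:=\sum_g\pi_gP_{g,X_g}$ lies in $\mathcal P_\rho$ for every labeling. Using (6) and then (5),
$$\sum_g\pi_gz_g\le\mathbb E_X\sum_g\pi_g\sum_{\omega\in\Omega_g}P_{g,X_g}(\omega)\,c_{X_g}(\omega)\le\mathbb E_X\mathbb E_{P^X}[\psi]\le\mathbb E_X\mathbb E_Q[\psi]+\tfrac12.$$
At a split source the mean of $\psi$ is $\alpha_K-\frac12>0$, and $\psi\le1$ everywhere. The right-hand side is therefore at most $\alpha_K+\zeta+\nu\le\alpha_K+\varepsilon$. □

**Remark.** The proofs of (3) and (4) use only the distances between sources and targets, and the number 3 may be replaced by any number larger than 1. Let $K=2$, place the targets at multiples of the unit vectors, and place each source at the midpoint of its two own targets. After scaling, 3 is replaced by $2$ for the $1$-norm and by $\sqrt3$ for the $2$-norm. For $p=1$ the limits in (a) become $7/8$ and $3/4+1/(4\sqrt3)<0.895$.

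In the Euclidean case, dimension $O(\log N)$ suffices. By [11], the scenarios can be mapped to dimension $O(\epsilon^{-2}\log N)$ with all distances multiplied by factors in $[1-\epsilon,1]$. The new ball of radius 1 lies between the old balls of radii $1$ and $1/(1-\epsilon)$, so the Euclidean forms of (3) and (4) apply.

## 4 Attainable lower bounds

We now construct dissections for which $z^{\mathcal D}$ is large. Throughout this section we scale $d$ so that $\rho=1$.

To compare $z^{\mathcal D}$ with $z^*(\rho')>0$, for some $\rho'\le1$, we replace $c_k$ by $c_k/\mathcal R_{\rho'}(c_k)$, which is at most $c_k/z^*(\rho')$. This loses no generality, because $z^{\mathcal D}$ is monotone and positively homogeneous in the costs. Joining optimal couplings along $O$ then gives random scenarios $O\sim Q$ and $T_1,\dots,T_K$ with
$$\mathbb E\,c_k(T_k)=1,\qquad\mathbb E\,d(O,T_k)^p\le(\rho')^p,\qquad k\in[K].\tag{7}$$

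### 4.1 Random grouping

A *menu* is a collection of random scenarios $O\sim Q$ and $U_1,\dots,U_J$ on a finite probability space. Item $j$ has a deterministic *type* $\kappa_j\in[K]$, a random *gain* $a_j$ with $0\le a_j\le c_{\kappa_j}(U_j)$, and a *price* $r_j:=d(O,U_j)^p$. Put $S:=\sum_j\mathbb E[a_j+r_j]$.

A graph $H$ on $\Omega$ will record which scenarios should stay together. A *tree decomposition* of $H$ is a tree whose nodes carry subsets of $\Omega$, called bags. Every vertex and every edge must lie in a bag, and the bags containing any given vertex must form a subtree.

Given $F\subseteq\Omega$, call the components of $H-F$ *blocks*. Given also a probability vector $w$ on $[K]$, label the blocks independently according to $w$. Item $j$ is *available* if $U_j$ lies in a block with label $\kappa_j$, or if $U_j\in F$ and $w_{\kappa_j}>0$.

**Lemma 1. (From menus to dissections).** Let $H$ have a tree decomposition with bags of size at most $b$, and let $\beta\in[0,1]$. Suppose that for every $w$ there are numbers $\sigma_1,\dots,\sigma_J\ge0$ such that
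$$\sum_j\sigma_j\mathbb E\,a_j\ge\beta,\qquad\sum_j\sigma_j\mathbb E\,r_j\le1,\tag{8}$$
and, for every $F$, every outcome of the menu and every $I\subseteq[J]$,
$$\sum_{j\in I}\sigma_j\le\Pr(\text{some item of }I\text{ is available}).\tag{9}$$
Then for every $l\in[N]$ there is a dissection of size at most $l$ with
$$z^{\mathcal D}\ge\beta-15JS\,\frac{\sqrt{bN\ln K}}l.$$

The proof is given in Appendix A. It fixes a separator of $H$ and distributes the blocks among the subgroups at random. Every assignment of decisions to the subgroups then behaves like an independent labeling.

### 4.2 Finitely many first-stage decisions

**Proposition 3. (Attainable LB for $K$ decisions).** For every instance of (1) and every $l\in[N]$, some dissection of size at most $l$ satisfies
$$z^{\mathcal D}\ge\Big(\alpha_K-30K^2\frac{\sqrt{N\ln K}}l\Big)z^*.$$

*Proof.* Use (7) with $\rho'=1$. Take $U_k=T_k$, with type $k$ and gain $c_k(T_k)$, and let $H$ have no edges. Then $J=K$, $S\le2K$ and $b=1$. The numbers $\sigma_k:=\alpha_Kw_k$ satisfy (8) with $\beta=\alpha_K$.

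For (9) we may assume that $w_k>0$ for all $k\in I$. If $T_k\in F$ for some $k\in I$, the probability in (9) is one. Otherwise, put $W:=\sum_{k\in I}w_k$. No item of $I$ is available with probability
$$\prod_{\text{blocks }C}\Big(1-\sum_{k\in I:\,T_k\in C}w_k\Big)\le\prod_{k\in I}(1-w_k)\le(1-W/K)^K\le1-\alpha_KW.$$
The last step uses convexity in $W\in[0,1]$. Lemma 1 now applies. □

### 4.3 One binary variable

For $K=2$ we add a third item, to be used when both $T_1$ and $T_2$ are unavailable. It must be kept together with $T_1$, so the links between them have to be sparse. A vertex of a linear program provides such links.

**Proposition 4. (Attainable LB for one binary variable).** Let $K=2$, $\theta\in[3^{-p},1]$ and $\rho_\theta:=\rho\,(4/(3+3^p\theta))^{1/p}$. For every instance of (1) and every $l\in[N]$, some dissection of size at most $l$ satisfies
$$z^{\mathcal D}\ge\Big(\frac{3+\theta}4-75(5+3^p)\frac{\sqrt N}l\Big)z^*(\rho_\theta).$$
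Here $z^{\mathcal D}$ is computed at radius $\rho$, and $\rho_\theta=\rho$ when $\theta=3^{-p}$.

*Proof.* Use (7) with $\rho'=\rho_\theta$. Let $M$ be a stochastic matrix with rows indexed by the support of $T_1$ and columns indexed by $\Omega$. Given $(O,T_1,T_2)$, draw $U_3$ from row $T_1$ of $M$. Consider the linear program
$$\max_M\big\{\mathbb E\,c_2(U_3):\ \mathbb E\,d(O,U_3)^p\le3^p\rho_\theta^p\big\}.\tag{10}$$

Its value is at least 1. Indeed, let $(O',U_3)$ be a conditionally independent copy of $(O,T_2)$ given $T_1$. Then $\mathbb E\,c_2(U_3)=1$ and
$$d(O,U_3)\le d(O,T_1)+d(T_1,O')+d(O',U_3).$$
Each term on the right has $L^p$ norm at most $\rho_\theta$, so this choice is feasible.

Take an optimal vertex $M$ of (10). Apart from nonnegativity, the program has one constraint per row and one further constraint. All rows but at most one therefore have a single nonzero entry. Let $H$ join distinct scenarios $\omega$ and $\omega'$ whenever $M(\omega,\omega')>0$. Once the vertex of the exceptional row is deleted, no component has more edges than vertices. Each component then has at most one cycle, and so has a tree decomposition with bags of size at most 3. Adding the exceptional vertex to all bags gives $b=4$.

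Use the menu $(T_1,T_2,U_3)$ with types $(1,2,2)$ and gains
$$c_1(T_1),\qquad c_2(T_2),\qquad c_2(U_3)/\mathbb E\,c_2(U_3).$$
Each gain has mean 1, and $S\le5+3^p$. Put $\beta:=(3+\theta)/4$ and
$$\sigma_1:=\beta w_1,\qquad\sigma_2:=\beta w_2-\theta w_1w_2,\qquad\sigma_3:=\theta w_1w_2.$$
These numbers are nonnegative, since $\beta\ge\theta$, and they sum to $\beta$. Because $w_1w_2\le1/4$,
$$\sum_j\sigma_j\mathbb E\,r_j\le\rho_\theta^p\big(\beta+(3^p-1)\theta w_1w_2\big)\le\rho_\theta^p\,\frac{3+3^p\theta}4=1.$$
Thus (8) holds. Condition (9) is immediate when $w_1w_2=0$. Otherwise there are three cases for a nonempty set $I$.

1. Let $I=\{1\}$ or $I\subseteq\{2,3\}$. Item $j$ is available with probability at least $w_{\kappa_j}$, while $\sigma_1\le w_1$ and $\sigma_2+\sigma_3\le w_2$.

2. Let $I=\{1,2\}$. Both items are unavailable only if $T_1$ and $T_2$ lie in different blocks, labeled 2 and 1 respectively. This has probability at most $w_1w_2$, and
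$$1-w_1w_2-(\sigma_1+\sigma_2)=(1-\theta)\big(\tfrac14-w_1w_2\big)\ge0.$$

3. Let $I\supseteq\{1,3\}$. The scenarios $T_1$ and $U_3$ are equal or adjacent in $H$. Either one of them is fixed or they share a block. In both cases item 1 or item 3 is available, and $\beta\le1$.

Lemma 1 gives the result, since $45\sqrt{4\ln2}<75$. □

Combining the preceding propositions gives the main result.

**Proposition 5. (Worst-case quality of scenario grouping).** Fix $K$ and $p$, and let $N\to\infty$ with $l/\sqrt N\to\infty$ and $l/N\to0$. Then
$$\alpha_K\le\liminf\gamma_{K,p}(N,l)\le\limsup\gamma_{K,p}(N,l)\le\alpha_K+3^{-p}(1-\alpha_K).$$
For $K=2$,
$$\lim\gamma_{2,p}(N,l)=\frac34+\frac1{4\cdot3^p},$$
which equals $5/6$ for $p=1$.

*Proof.* The upper limits follow from Proposition 2(a) by letting $\varepsilon\to0$. For the lower limits, an instance with at most $l$ scenarios is bounded exactly by a single subgroup. For any other instance, apply Proposition 3, or Proposition 4 with $\theta=3^{-p}$. □

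**Remark.** The constant $(3+\theta)/4$ in Proposition 4 is optimal for every $\theta$. Take the instance of Proposition 2 with $\rho^p=(3+3^p\theta)/4$. Then $\rho_\theta=1$, and (4) gives $z^{\mathcal D}\le(3+\theta)/4+\varepsilon$. In particular, for $K=2$, $p=1$ and $\sqrt N\ll l\ll N$, grouping can always asymptotically match the optimal value for the smaller radius $2\rho/3$. No larger fraction of the radius can be guaranteed.

### 4.4 Scenarios of fixed dimension

The dimension of the scenario vectors in Section 3 grows with $N$. We now show that it has to grow.

**Proposition 6. (Attainable LB in fixed dimension).** Suppose that the scenarios are distinct points of $\mathbb R^s$ and that $d$ is given by a $\varsigma$-norm, $1\le\varsigma\le\infty$. For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,s,K,p)$ such that, for every $l\in[N]$, some dissection of size at most $l$ satisfies
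$$z^{\mathcal D}\ge\big(1-\varepsilon-C\sqrt N/l\big)z^*.$$

*Proof.* Use (7) with $\rho'=1$. Choose $\delta\in(0,1/K)$ with $\beta:=(1-K\delta)/(1+K\delta)^p\ge1-\varepsilon$, and choose a power of two $\Lambda\ge4s^2/\delta^2$. The random variable $r:=\max_kd(O,T_k)$ has $L^p$ norm at most $K$. On outcomes with $r>0$, let $h$ be the integer power of two with $\delta r/2<sh\le\delta r$. If $r$ is always zero, no grid is needed below.

Consider nested dyadic grids with all side lengths from the smallest $h$ to the largest $\Lambda h$. Translate them by a common vector, uniformly distributed in a cube of the largest side. An outcome with $r>0$ is *good* if $T_1,\dots,T_K$ lie in one cube of side $\Lambda h$, and *bad* otherwise. These points differ by at most $2r$ in each coordinate, so a given outcome is bad with probability at most $2rs/(\Lambda h)\le\delta$. Fix a translation for which
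$$\mathbb E\Big[\mathbf 1_{\rm bad}\sum_kc_k(T_k)\Big]\le K\delta.$$

The *$k$-leader* of a cube is the scenario in it that maximizes $c_k$, with ties broken by a fixed order. On good outcomes, let $U_k$ be the $k$-leader of the cube of side $h$ that contains $T_k$. On all other outcomes, let $U_k=O$. Give item $k$ the type $k$ and the gain $a_k:=c_k(T_k)(1-\mathbf 1_{\rm bad})\le c_k(U_k)$. A cube of side $h$ has diameter at most $sh\le\delta r$. Hence
$$\mathbb E\,a_k\ge1-K\delta,\qquad\mathbb E\,r_k\le(1+K\delta)^p.$$

Consider each cube that contains a scenario and has side at least $\Lambda$ times the smallest side. Its bag consists of all leaders of its $\Lambda^s$ congruent subcubes. A $k$-leader of a cube is also the $k$-leader of every smaller grid cube containing it. The bags containing a given scenario therefore form a path in the forest of cubes. Add singleton bags for scenarios that appear in no bag, and connect the forest into a tree. This is a tree decomposition, with $b=K\Lambda^s$, of the graph $H$ that joins scenarios sharing a bag.

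In every outcome $U_1,\dots,U_K$ share a bag, so those outside $F$ lie in one block. Some item of $I$ is thus available with probability at least $\sum_{k\in I}w_k$. The numbers $\sigma_k:=w_k/(1+K\delta)^p$ satisfy (8) and (9). Since $J=K$ and $S\le K(1+2^p)$, Lemma 1 completes the proof. □

### 4.5 Discussion

First, convolution itself causes a loss. Let $K=2$, $p=1$ and $\sqrt N\ll l\ll N$. On the instances of Proposition 2, convolution bounds reach at most about $3/4$ of the optimal value, whereas Proposition 4 reaches about $5/6$. Sharper conditions on the radii cannot recover this difference.

Second, the same instances are easy under $\phi$-divergences. Partition them into $n$ subgroups, each with $\Delta^{K-1}$ sources and one target of each type. Every $c_k$ has the same law in each subgroup as under $Q$. By Jensen's inequality, the largest probability of an event over a $\phi$-divergence ball depends only on its nominal probability. The bound of [5] with intra-group radius $\rho$ and inter-group radius zero is therefore exact, with subgroups of constant size.

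Third, the guarantees of this section do not extend to $l=o(\sqrt N)$, as the following example shows.

**Example 1.** Place $N=2h^2$ equiprobable scenarios on the real line, in sites of diameter at most 1 that are at least $N$ apart, and let $\rho=1$. There are $h^2$ sites with one scenario each. There are also $h$ sites with $h$ scenarios each, one of which is called a hub. Let $c_1$ indicate the hubs and let $c_2$ indicate the one-scenario sites. Then $z^*\ge1/2$.

Given a dissection of size $l$, let $\eta$ equal $\max(c_1,c_2)$ on $F$, $c_2$ on cells that contain a hub, and $c_1=0$ on the other cells. Then $\eta\in\mathcal H$. The sites on which $\eta$ is not identically zero hold at most $h|F|+h(l-|F|-1)$ scenarios, and at most $1/N$ of the probability can change site. Hence $z^{\mathcal D}\le hl/N=l/\sqrt{2N}$.

## 5 Conclusions

We have studied the worst-case quality of Wasserstein grouping bounds for nonnegative costs and for dissections by disjoint partitions or fixed scenarios. With one binary variable, order $p=1$ and subgroup sizes $\sqrt N\ll l\ll N$, the best possible ratio tends to $5/6$, while convolution bounds are limited to $3/4$. For any fixed number $K$ of decisions, the ratio $\alpha_K$ is attainable in this range and is the best guarantee valid for all orders $p$. Since two-stage problems are special multistage problems, the limits also restrict multistage schemes. The attainability results are proved for two stages only, and their dissections are built from worst-case transport plans.

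Several questions remain open. We have not determined the exact ratio for $K\ge3$ at a given order $p$, nor whether convolution bounds can always reach $\alpha_K$. Our limits do not cover arbitrarily overlapping subgroups, or methods that exchange solutions, cuts or multipliers between subproblems. These are the natural directions in which to seek better guarantees.

## A Proof of Lemma 1 (From menus to dissections)

*Proof.* Put $\tau:=\sqrt{bN}/l$. By (9) every $\sigma_j$ is at most 1, so $\beta\le S$. If $S=0$ or $\tau>1/6$, the claimed bound is nonpositive and the partition into singletons suffices. Assume therefore that $S>0$ and $\tau\le1/6$, and put
$$\epsilon:=5JS\tau\sqrt{\ln K}.$$

**1. Fixed scenarios.** Let $Z:=\sum_j(a_j+r_j)$, and define the *load* of a set $C\subseteq\Omega$ by
$$L(C):=\sum_j\mathbb E\big[Z\,\mathbf 1\{U_j\in C\}\big].$$
Then $L(\Omega)=JS$, so $u(C):=|C|/(2N)+L(C)/(2JS)$ is a probability measure on $\Omega$.

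We use the standard separator argument for tree decompositions. Root the tree and assign each scenario to the highest bag containing it. While the remaining tree carries $u$-weight above $2b/l$, choose a lowest node whose remaining subtree does so, add its bag to $F$, and remove that subtree. There are fewer than $l/(2b)$ steps, so $|F|\le l/2$.

Deleting the chosen nodes from the original tree leaves pieces of weight at most $2b/l$. The bags meeting a block $C$ form a subtree that avoids the chosen nodes. Hence $u(C)\le2b/l$, and every block satisfies
$$|C|\le4\tau^2l\le l/9,\qquad L(C)\le4bJS/l.\tag{11}$$

**2. Selection rules.** Fix $w$ and an outcome of the menu. Form a transportation problem in which each set $A\subseteq[J]$ supplies the probability that $A$ is exactly the set of available items. Item $j$ demands $\sigma_j$ and may be served by the sets that contain it. By the max-flow min-cut theorem, (9) ensures that all demands can be met.

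We thus obtain a randomized rule that sees the set of available items and selects at most one of them. Averaged over the labels, it selects item $j$ with probability exactly $\sigma_j$. Fix one such rule for every $w$ and every outcome.

**3. Random bins.** Let $m:=\lceil8N/l\rceil$, so that $m+3\le12N/l$. Put the blocks independently and uniformly into $m$ bins. Fix a vector $\mathbf k\in[K]^m$ of bin labels, and let $w$ be the empirical distribution of its entries. If each block inherits the label of its bin, the block labels are independent with law $w$.

Apply the rules of Step 2 for this $w$. Conditional on the placement of the blocks, let $\Gamma_{\mathbf k}$ and $\Pi_{\mathbf k}$ be the expected gain and the expected price of the selected item, counting zero when no item is selected. By (8), $\mathbb E\,\Gamma_{\mathbf k}\ge\beta$ and $\mathbb E\,\Pi_{\mathbf k}\le1$.

Moving one block $C$ affects only outcomes in which some $U_j$ lies in $C$. It therefore changes either quantity by at most $L(C)$. By (11), $\sum_CL(C)^2\le4bJ^2S^2/l$. The bounded differences inequality [16] bounds the probability of each one-sided deviation of size $\epsilon$ by
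$$\exp\Big(-\frac{2\epsilon^2}{\sum_CL(C)^2}\Big)\le\exp\Big(-\frac{25N\ln K}{2l}\Big)\le K^{-m-3}.$$
A union bound shows that, with probability at least $3/4$,
$$\Gamma_{\mathbf k}\ge\beta-\epsilon\quad\text{and}\quad\Pi_{\mathbf k}\le1+\epsilon\qquad\text{for all }\mathbf k\in[K]^m.\tag{12}$$

**4. Subgroup sizes.** Call a bin *overfull* if it holds more than $l/2$ scenarios. For a given block, the total size of the other blocks in its bin has mean at most $l/8$. By (11), its variance is at most $\tau^2l^2/2$. The bin is overfull only if this total exceeds its mean by at least $l/4$. By Chebyshev's inequality, this has probability at most $8\tau^2$.

The expected total load of overfull bins is thus at most $8\tau^2JS$. By Markov's inequality, with probability at least $1/2$ this load is at most $16\tau^2JS\le\epsilon$. Fix a placement with this property that also satisfies (12).

Every nonempty bin that is not overfull becomes a cell. Every block in an overfull bin becomes a cell of its own. Together with $F$, these cells form a dissection $\mathcal D$ of size at most $l$.

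**5. The bound.** Let $\eta\in\mathcal H$. For each subgroup, choose a decision $k$ with $\eta\ge c_k$ on that subgroup. Label each bin that is a cell with its chosen decision, and label every other bin with the decision of the first subgroup. For the resulting vector $\mathbf k$, we have $\eta\ge c_k$ on $F$ whenever $w_k>0$.

Run the selection rule. Put $V:=U_j$ if item $j$ is selected, and $V:=O$ if no item is selected. A selected item satisfies $\eta(U_j)\ge c_{\kappa_j}(U_j)\ge a_j$ unless $U_j$ lies in an overfull bin. Since $\eta\ge0$, Step 4 and (12) give
$$\mathbb E\,\eta(V)\ge\beta-2\epsilon,\qquad\mathbb E\,d(O,V)^p\le1+\epsilon.$$
Moving from $O$ to $V$ with probability $1/(1+\epsilon)$, and staying at $O$ otherwise, is feasible for radius 1. Therefore
$$\mathcal R_1(\eta)\ge\frac{\beta-2\epsilon}{1+\epsilon}\ge\beta-3\epsilon.$$
As $\eta\in\mathcal H$ was arbitrary, $z^{\mathcal D}\ge\beta-3\epsilon$, which is the stated bound. □
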